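# AN ELEMENTARY PROOF OF GENERIC UNIQUENESS OF THE CANONICAL DECOMPOSITION OF TALL TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer's theorem states that the canonical decomposition of an $(I\times J\times K)$-tensor in $R$ terms is generically unique if $R\leqslant K$ and $R(R-1)\leqslant I(I-1)J(J-1)/2$. We give a short, self-contained proof. It solves one linear system and uses the fact that $m$ algebraically independent numbers cannot be rational functions of fewer than $m$ numbers. The same argument yields the known wider range $R\leqslant\min(K,(I-1)(J-1))$ and De Lathauwer's fourth-order theorem. Our results concern uniqueness; we do not show that the associated simultaneous diagonalization algorithm succeeds throughout these ranges.

**Key words.** multilinear algebra, higher-order tensor, canonical decomposition, generic uniqueness, algebraic independence

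**AMS subject classifications.** 15A69, 15A23

## 1. Introduction.

The rank-1 terms of a tensor can be given a meaning in data analysis or signal processing only if the tensor determines them. In many applications one mode is long, for instance because it indexes samples, and its dimension is at least the number of terms. This paper gives an elementary proof of a well-known uniqueness theorem for that situation.

Section 1.1 collects the definitions and two standard facts. Section 1.2 recalls the theorem and its existing proofs. Section 1.3 describes our approach and fixes the notation.

### 1.1. Basic definitions.

DEFINITION 1.1. *A* rank-1 *tensor is an outer product $U^{(1)}\circ\cdots\circ U^{(N)}$ of nonzero vectors. A decomposition of $\mathcal T$ as a sum of $R$ rank-1 tensors is* unique *if every decomposition of $\mathcal T$ in at most $R$ rank-1 tensors consists of the same terms, up to order.*

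A unique decomposition has the least possible number of terms. It is therefore a *canonical decomposition* (CANDECOMP), and $R$ is the rank of $\mathcal T$.

DEFINITION 1.2. *A property of a decomposition is* generic *if the entries of the factor vectors for which it fails form a set of Lebesgue measure zero.*

DEFINITION 1.3. *Real numbers $z_1,\ldots,z_m$ are* algebraically independent *over a field $\mathbb K\subseteq\mathbb R$ if no nonzero polynomial with coefficients in $\mathbb K$ vanishes at $(z_1,\ldots,z_m)$.*

The following facts are classical; for the first, see [10, Chap. VIII]. We include the proofs.

LEMMA 1.4. *Let $\mathbb K$ be a subfield of $\mathbb R$.*

(a) *If $z_1,\ldots,z_m$ are algebraically independent over $\mathbb K$ and are rational functions, with coefficients in $\mathbb K$, of numbers $t_1,\ldots,t_n$, then $m\leqslant n$.*

(b) *If $\mathbb K$ is countable, then the coordinates of almost every point of $\mathbb R^m$ are algebraically independent over $\mathbb K$.*

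*Proof.* (a) Write $z_i=p_i(t)/p_0(t)$, with polynomials of degree at most $d$ and $p_0(t)\neq0$. For any integer $e\geqslant1$, the $(e+1)^m$ numbers
$$p_0(t)^{me}z_1^{e_1}\cdots z_m^{e_m},\qquad 0\leqslant e_i\leqslant e,$$
are linearly independent over $\mathbb K$. Each is a polynomial in $t_1,\ldots,t_n$ of degree at most $dme$. Hence $(e+1)^m\leqslant(dme+1)^n$. Letting $e\to\infty$ gives $m\leqslant n$.

(b) There are countably many nonzero polynomials over $\mathbb K$, and each vanishes only on a set of measure zero. $\square$

### 1.2. Uniqueness of the canonical decomposition.

Consider the $(I\times J\times K)$-tensor
$$\mathcal T=\sum_{r=1}^R A_r\circ B_r\circ C_r. \tag{1.1}$$
Kruskal's condition [9] gives generic uniqueness of (1.1) for $2\leqslant R\leqslant\min(K,I+J-2)$ when $I,J\geqslant2$. De Lathauwer [5, Theorem 2.5] stated a bound that grows like the product of $I$ and $J$: the decomposition is generically unique if
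$$R\leqslant K\quad\text{and}\quad R(R-1)\leqslant I(I-1)J(J-1)/2. \tag{1.2}$$

The argument in [5] aims to show that certain tensors built from $(2\times2)$ minors are generically linearly independent (see Remark 1). The same route is followed in [11]. Johnston, Lovitz, and Vijayaraghavan [8] later gave a counterexample to Lemma 2.3 of [5], on which the argument of [5] rests, and proved the independence for $R\leqslant(I-1)(J-1)/4$. Dastidar, Weicht, and Wein [4] reached $R\leqslant(I-1)(J-2)/2$ and left the exact threshold as a conjecture.

The uniqueness statement itself is known to be true, by algebraic geometry. For complex tensors with a sufficiently long third mode, results up to $R=(I-1)(J-1)$ are due to Strassen [12] and to Chiantini and Ottaviani [3]. Bocci, Chiantini, and Ottaviani [1, section 8] treat every order. Their proof is brief because its central step, that the span of the generic rank-1 terms contains no further rank-1 element, is quoted from the generalized trisecant lemma [2].

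The work closest to ours is that of Domanov and De Lathauwer [6, Corollary 1.7]. They prove generic uniqueness over $\mathbb R$ and $\mathbb C$ for $3\leqslant I\leqslant J\leqslant R\leqslant\min(K,(I-1)(J-1))$, as a special case of a result that also allows $K<R$. They lift the exceptional factor matrices to a larger set, cover that set by rationally parametrized pieces, and bound the dimension of each projection by the fiber dimension theorem. The real case is then deduced from the complex one.

### 1.3. This paper.

We prove generic uniqueness under (1.2), with no further restriction, in section 2. The fourth-order theorem [5, Theorem 3.2] is proved in section 3. No lemma of [5] and no other result on tensors is used.

The bounds are not new. The idea of counting the parameters in a low-rank combination of the matrices $A_rB_r^T$ is found in [6], and representing a generic point by algebraically independent coordinates is a classical device. The simplification is that the count can be made at one such point, directly from the explicit formula (2.4). Varieties and their dimensions, coverings, fibers, the trisecant lemma, and the passage to complex numbers then all become unnecessary. The formula also shows that only one factor matrix has to be generic, provided that the other two satisfy the rank conditions of Theorem 2.2.

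We do not prove the stronger assertion, made in the course of [5], that Algorithms 2.1 and 3.1 of that paper succeed generically in the same ranges. For third-order tensors, that assertion is the independence problem mentioned above.

*Notation.* We write $A$ for a vector, $\mathbf A$ for a matrix with columns $A_r$ and entries $a_{ir}$, and $\mathcal A$ for a tensor. The Kronecker product is $\otimes$, and $\mathbf B\odot\mathbf C$ has columns $B_r\otimes C_r$. The field generated by the entries of $\mathbf B$ is $\mathbb Q(\mathbf B)$; it is countable. We work with real numbers, but the proofs are unchanged over $\mathbb C$.

## 2. The third-order case.

### 2.1. Deterministic uniqueness condition.

We begin with the usual reduction to the span of the slices (cf. [1, 7]). In this section the tensors $\mathcal G_r$ below are the matrices $A_rB_r^T$.

LEMMA 2.1. *Let $\mathcal T=\sum_{r=1}^R\mathcal G_r\circ C_r$, where the $\mathcal G_r$ are rank-1 tensors and the vectors $C_r$ are linearly independent. Suppose that no combination $\sum_r w_r\mathcal G_r$ with two or more nonzero coefficients is zero or rank 1. Then the decomposition is unique.*

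*Proof.* By hypothesis the $\mathcal G_r$ are linearly independent. Since $\mathbf C$ has full column rank, their span $\mathsf V$ is also spanned by the slices $\sum_r c_{kr}\mathcal G_r$ of $\mathcal T$.

Let $\mathcal T=\sum_{r=1}^{\tilde R}\tilde{\mathcal G}_r\circ\tilde C_r$ be a decomposition in $\tilde R\leqslant R$ rank-1 terms. The span of the $\tilde{\mathcal G}_r$ contains the slices, and hence the $R$-dimensional space $\mathsf V$. So $\tilde R=R$, and the $\tilde{\mathcal G}_r$ form a basis of $\mathsf V$. By hypothesis each of them is a multiple of a single $\mathcal G_q$. After reordering and rescaling we have $\tilde{\mathcal G}_r=\mathcal G_r$ for all $r$, and comparison of the slices gives $\tilde C_r=C_r$. $\square$

The next theorem is the core of the paper.

THEOREM 2.2. *Let $I\geqslant2$ and*
$$R\leqslant\max\bigl(J,\ (I-1)(J-1)\bigr). \tag{2.1}$$
*Decomposition* (1.1) *is unique if*

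(i) *$\mathbf C$ has full column rank,*

(ii) *any $\min(J,R)$ columns of $\mathbf B$ are linearly independent, and*

(iii) *the entries of $\mathbf A$ are algebraically independent over $\mathbb Q(\mathbf B)$.*

*Proof.* Suppose that the condition on combinations in Lemma 2.1 fails. After renumbering the terms, we have
$$\sum_{r=1}^S w_rA_rB_r^T=XY^T,\qquad 2\leqslant S\leqslant R,\quad w_1,\ldots,w_S\neq0. \tag{2.2}$$
By rescaling, we may assume that $w_1=1$ and that one entry of $X$ equals 1. (If the sum is zero, take $Y=0$.)

Put $M=\min(S,J)$. By (ii), there are vectors $Z_1,\ldots,Z_M$ with entries in $\mathbb Q(\mathbf B)$ such that
$$B_q^TZ_r=\delta_{qr},\qquad 1\leqslant q,r\leqslant M. \tag{2.3}$$
Multiplying (2.2) on the right by $Z_r$ yields
$$A_r=\frac1{w_r}\Bigl((Y^TZ_r)\,X-\sum_{q=M+1}^S w_q\,(B_q^TZ_r)\,A_q\Bigr),\qquad 1\leqslant r\leqslant M. \tag{2.4}$$

If $S\leqslant J$, the sum in (2.4) is empty. Then $A_1$ and $A_2$ are both multiples of $X$, so that $a_{11}a_{22}-a_{12}a_{21}=0$, contrary to (iii). Hence $S>J$ and $M=J$.

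Let $\mathbb K$ be the field generated by the entries of $\mathbf B$ and of $A_{J+1},\ldots,A_S$. By (iii), the $IJ$ entries of $A_1,\ldots,A_J$ are algebraically independent over $\mathbb K$. By (2.4), they are rational functions over $\mathbb K$ of $w_2,\ldots,w_S$, the $I-1$ remaining entries of $X$, and the $J$ entries of $Y$. Lemma 1.4(a) gives
$$IJ\leqslant(S-1)+(I-1)+J, \tag{2.5}$$
that is, $S>(I-1)(J-1)$. Thus $S$ exceeds both numbers in (2.1), which contradicts $S\leqslant R$. $\square$

*Example* 1. For $I=J=3$ and $S=R=4$, formula (2.4) would express the nine entries of $A_1,A_2,A_3$ in terms of $3+2+3=8$ numbers. This is impossible, which settles the largest rank that (1.2) allows for $I=J=3$.

*Remark* 1. The deterministic uniqueness condition of [5, 7] also follows from Lemma 2.1, by the familiar expansion of minors. Put $\mathbf G_r=A_rB_r^T$ and
$$(\Phi(\mathbf X,\mathbf Y))_{ijkl}=x_{ik}y_{jl}+y_{ik}x_{jl}-x_{il}y_{jk}-y_{il}x_{jk}.$$
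The map $\Phi$ is symmetric and bilinear, and $\Phi(\mathbf X,\mathbf X)$ vanishes when $\mathbf X$ has rank at most 1. If $\mathbf X=\sum_r w_r\mathbf G_r$ has rank at most 1, it follows that
$$\sum_{t<u}w_tw_u\,\Phi(\mathbf G_t,\mathbf G_u)=0.$$
If the tensors $\Phi(\mathbf G_t,\mathbf G_u)$, $t<u$, are linearly independent, then at most one $w_r$ is nonzero. Together with (i), this gives uniqueness. Theorem 2.2 does not need this independence.

### 2.2. Generic uniqueness condition.

COROLLARY 2.3. *Let $I\geqslant2$, let $R\leqslant K$, and let* (2.1) *hold. Then decomposition* (1.1) *is generically unique. Moreover, for every fixed $\mathbf C$ and $\mathbf B$ satisfying* (i) *and* (ii)*, it is unique for almost every $\mathbf A$.*

*Proof.* By Lemma 1.4(b), the entries of $\mathbf A$, $\mathbf B$, and $\mathbf C$ are generically algebraically independent over $\mathbb Q$. Then (iii) holds. Also, no minor of $\mathbf B$ or $\mathbf C$ vanishes, so (i) and (ii) hold. The second assertion follows from Lemma 1.4(b) with $\mathbb K=\mathbb Q(\mathbf B)$. $\square$

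We now obtain Theorem 2.5 of [5].

THEOREM 2.4. *If $R\leqslant K$ and $R(R-1)\leqslant I(I-1)J(J-1)/2$, then decomposition* (1.1) *is generically unique.*

*Proof.* The case $R=1$ is trivial. For $R\geqslant2$ the inequality forces $I,J\geqslant2$, and by symmetry we may take $I\leqslant J$. It suffices to check (2.1).

If $I=2$, the inequality reads $R(R-1)\leqslant J(J-1)$, so $R\leqslant J$. If $I\geqslant3$, put $\rho=(I-1)(J-1)$. Since $2(\rho+1)-IJ=(I-2)(J-2)>0$, we have
$$R(R-1)\leqslant\rho\,IJ/2<\rho(\rho+1),$$
so $R\leqslant\rho$. $\square$

## 3. The fourth-order case.

### 3.1. Deterministic uniqueness condition.

We turn to the $(I\times J\times K\times L)$-tensor
$$\mathcal T=\sum_{r=1}^R A_r\circ B_r\circ C_r\circ D_r. \tag{3.1}$$
Only the count in (2.5) changes.

THEOREM 3.1. *Let $I\geqslant2$ and*
$$R\leqslant\max\bigl(JK,\ IJK-I-J-K+2\bigr). \tag{3.2}$$
*Decomposition* (3.1) *is unique if*

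(i) *$\mathbf D$ has full column rank,*

(ii) *any $\min(JK,R)$ columns of $\mathbf B\odot\mathbf C$ are linearly independent, and*

(iii) *the entries of $\mathbf A$ are algebraically independent over $\mathbb Q(\mathbf B,\mathbf C)$.*

*Proof.* We apply Lemma 2.1 with $\mathcal G_r=A_r\circ B_r\circ C_r$. Suppose that a combination with $S\geqslant2$ nonzero coefficients is zero or rank 1. After renumbering and unfolding into a matrix, it reads
$$\sum_{r=1}^S w_rA_r(B_r\otimes C_r)^T=X(Y'\otimes Y'')^T.$$
We rescale so that $w_1=1$ and so that $X$ and $Y'$ each have an entry equal to 1.

This is (2.2) with $\mathbf B\odot\mathbf C$, $JK$, and $Y'\otimes Y''$ in place of $\mathbf B$, $J$, and $Y$. As before, (2.4) shows that $S>JK$. It then expresses the $IJK$ entries of $A_1,\ldots,A_{JK}$ rationally in terms of $w_2,\ldots,w_S$ and the remaining entries of $X$, $Y'$, and $Y''$. The coefficients lie in the field generated by $\mathbf B$, $\mathbf C$, and $A_{JK+1},\ldots,A_S$. By (iii) and Lemma 1.4(a),
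$$IJK\leqslant(S-1)+(I-1)+(J-1)+K.$$
Thus $S$ exceeds both numbers in (3.2), a contradiction. $\square$

### 3.2. Generic uniqueness condition.

The following is Theorem 3.2 of [5].

THEOREM 3.2. *If $R\leqslant L$ and*
$$R(R-1)\leqslant IJK(3IJK-IJ-IK-JK-I-J-K+3)/4, \tag{3.3}$$
*then decomposition* (3.1) *is generically unique.*

*Proof.* Let $R\geqslant2$, the case $R=1$ being trivial. By Lemma 1.4(b), we may assume that the entries of the four factor matrices are algebraically independent over $\mathbb Q$. Then (i) and (iii) of Theorem 3.1 hold. For (ii), take any $\min(JK,R)$ columns of $\mathbf B\odot\mathbf C$. They become distinct standard basis vectors for a suitable choice of the $B_r$ and $C_r$. One of their maximal minors is therefore a nonzero polynomial with integer coefficients, and it does not vanish at our point.

It remains to check that $I\geqslant2$ and (3.2) hold. We are free to permute the first three modes, since (3.3) is symmetric in $I$, $J$, and $K$.

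If one of these dimensions is 1, arrange that $K=1$ and $I\leqslant J$. Then (3.3) is the inequality of Theorem 2.4 and (3.2) is (2.1), so the proof of Theorem 2.4 gives what is needed.

Otherwise, let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the positive integers $I-1$, $J-1$, $K-1$. Put
$$\rho=IJK-I-J-K+2=\sigma_2+\sigma_3.$$
In these terms, (3.3) becomes
$$4R(R-1)\leqslant(\rho+1+\sigma_1)(2\sigma_2+3\sigma_3).$$
Since $\sigma_1\leqslant\sigma_2$, we have
$$\sigma_1(2\sigma_2+3\sigma_3)\leqslant2\sigma_2^2+3\sigma_2\sigma_3<(\rho+1)(2\sigma_2+\sigma_3).$$
Hence $4R(R-1)<(\rho+1)(4\sigma_2+4\sigma_3)=4\rho(\rho+1)$, and $R\leqslant\rho$. $\square$

## 4. Conclusion.

We have reproved the two generic uniqueness theorems of [5], for third- and fourth-order tensors whose last dimension is at least the number of terms. A second decomposition would place a new rank-1 element in the span of the slices. Solving that relation for columns of one factor matrix would then describe algebraically independent numbers by too few parameters.

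The proof reaches the wider bounds known from algebraic geometry, using only linear algebra and Lemma 1.4. It does not decide whether the simultaneous diagonalization of [5] can be carried out generically in the whole range (1.2).
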